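# Sharp local loss bounds for online learning with kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give three results on online learning with kernels. First, we present a classifier with no parameters that makes at most $V+4\ln V+O(\ln\ln V)$ mistakes on every segment of an unbounded example sequence, where $V$ is the Perceptron bound for that segment alone. Herbster's local bound is at least $4V$ and requires an advance bound on the norm of the comparator. We prove that our constants $1$ and $4$ are both optimal for deterministic algorithms. Second, when an advance bound is available, we determine the minimax local loss up to an additive constant, for classification and for $\epsilon$-insensitive regression with bounded outcomes. Finally, we prove that no preprocessing permits exact evaluation of Gaussian kernel expansions in sublinear time, which answers a question of Herbster.

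## Introduction

An online learner that runs indefinitely should do well on every stretch of data that has a good predictor, whatever came before it. Herbster [10] proved such *local* bounds for kernel classification and regression. Suppose that on some segment the patterns have norm at most $R$ and a vector $\boldsymbol u$ fits the data, and put $V=R^2\|\boldsymbol u\|^2$. His Theorems 4 and 5 bound the loss on the segment by
$$R^2(\gamma+\|\boldsymbol u\|)^2\ \ge\ 4V,\tag{1}$$
where $\gamma\ge\|\boldsymbol u\|$ must be chosen in advance. He also gave kernels whose expansions can be evaluated in logarithmic time.

In Part 1 we find the limits of this fast evaluation. In Part 2, which contains the main result (Theorem 2), we replace (1) by the following bounds. For regression the table assumes outcomes scaled so that $|y_t|\le1+\epsilon$.

| Setting | Upper bound | Deterministic lower bound |
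|---|---|---|
| Classification, no tuning | $V+4\ln V+O(\ln\ln V)$ | $V+4\ln V-O(\ln\ln V)$ if the leading constant is $1$ |
| Either problem, tuned to $V$ | $V+2\ln V+O(1)$ | $V+2\ln V-O(1)$ |
| Regression, no bound on $V$ | $(1+\delta)V+O(\ln\frac1\delta)$ for any small $\delta>0$ | leading constant $1$ is impossible |

The two parts can be read independently.

## 1 The limits of fast kernel evaluation

Consider evaluating $f(x)=\sum_{i=1}^m\alpha_iK(x_i,x)$ on the real line. For spline kernels and for $e^{-\sigma|p-q|}$ this takes $O(\log m)$ steps after preprocessing [10]. That paper asks whether polynomial preprocessing can give sublinear time for $e^{-\sigma(p-q)^2}$. Approximate evaluation is provided by the fast Gauss transform [6], so the question concerns exact evaluation.

We allow *arbitrary* preprocessing, which writes a table of real numbers of any size. A fixed program then receives $x$ and must halt with $f(x)$. It may compare numbers, take integer parts, and address the table and its registers indirectly. It may also apply operations from a countable family of real analytic functions with open domains, such as arithmetic, $\exp$ and $\ln$. The proof below adapts the dimension count used by Motzkin and Belaga for polynomials (see [2]).

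For an open interval $U$, let $d(U)$ be the dimension of the span of the restrictions $\{K(p,\cdot)|_U:p\notin U\}$. Put $d=\sup_Ud(U)$.

**Theorem 1.** *Suppose that each $K(p,\cdot)$ is real analytic on both sides of $p$.*

*(a) If $d<\infty$, then $f$ can be evaluated in $O(d+\log m)$ steps, counting a kernel evaluation as one step.*

*(b) If $d=\infty$, then for each $m$ there are centres $x_1,\dots,x_m$ with the following property. For almost every $\alpha\in\mathbb R^m$, the program reads at least $m$ table entries for all but countably many $x$ in an interval. For the Gaussian kernel this holds for all distinct centres, and the interval is $\mathbb R$.*

*Proof.* (a) On each gap between the sorted centres, $f$ is a combination of at most $d$ of the functions $K(x_i,\cdot)$. Store these combinations and the values $f(x_i)$, and use binary search.

(b) Choose centres so that the $K(x_i,\cdot)$ are analytic and linearly independent on an interval $U$. For the Gaussian kernel any distinct centres will do, with $U=\mathbb R$, because the functions $e^{2\sigma x_ix}$ are independent. By analyticity, independence persists on every subinterval $U'$ with rational endpoints. For each such $U'$ fix points $r_1,\dots,r_m\in U'$ for which $A=[K(x_i,r_l)]_{l,i}$ is invertible.

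The *record* of a run lists its instructions, comparison results, integer parts and addresses. There are countably many records. A record that reads $k$ entries $c\in\mathbb R^k$ expresses the output as a function $g(x,c)$ that is analytic on an open set.

Suppose that for some $\alpha$, uncountably many $x\in U$ are answered with fewer than $m$ reads. Uncountably many of them share one record, and hence one $c$. One of these points is an accumulation point of the others. By the identity theorem, $g(\cdot,c)=f$ on some $U'$, so
$$\alpha=A^{-1}\big(g(r_1,c),\dots,g(r_m,c)\big)^{\top}.$$
Thus $\alpha$ lies in the image of one of countably many smooth maps defined on open subsets of $\mathbb R^k$ with $k<m$. The union of these images has measure zero. ∎

## 2 Online algorithms

### 2.1 Preliminaries

Patterns lie in a real Hilbert space $\mathcal H$. We write $r_+=\max(r,0)$, and $\operatorname{clip}(r)$ for the point of $[-1,1]$ nearest to $r$. The symbol $\operatorname{avg}$ denotes a uniform average over signs. All algorithms are deterministic.

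### 2.2 Introduction

On trial $t$ the learner sees $\boldsymbol x_t$, predicts, and is told $y_t$. Define the target interval
$$J_t=\{p:y_tp\ge1\}\ \text{ for classification},\qquad J_t=[y_t-\epsilon,y_t+\epsilon]\ \text{ for regression},$$
and let $\ell_t(p)=\operatorname{dist}(p,J_t)^2$. In regression $\ell_t$ is the $\epsilon$-insensitive square loss. In classification $y_t=\pm1$ and we count mistakes.

A *segment* $S$ is a finite set of consecutive trials. It has *complexity at most $V$* if some $\boldsymbol u$ satisfies $\langle\boldsymbol u,\boldsymbol x_t\rangle\in J_t$ on $S$ and $R^2\|\boldsymbol u\|^2\le V$, where $R=\max_{t\in S}\|\boldsymbol x_t\|$. A finite nondecreasing function $F$ is a *local bound* for an algorithm if, on every sequence, every segment of complexity at most $V$ has loss at most $F(V)$.

The bound (1) rests on the projection method of Herbster and Warmuth [12]. Related bounds on the total loss against moving comparators appear in [3, 14]. Guarantees for all segments have since been studied as *adaptive regret* [9, 1, 5]. There one combines copies of a base algorithm started at different times.

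For the square loss this approach costs either an additive term that grows with the position of the segment or, with loss-dependent weight sharing [11], a factor larger than one. The refinements in [19, 18] replace elapsed time by quantities accumulated since the first trial, and they assume a bounded domain. Jacobsen and Cutkosky [13] describe an obstruction to removing that assumption for linear losses.

To our knowledge, no earlier result gives a local bound $V+o(V)$ or identifies the optimal second term. Theorem 6 below shows that $V+o(V)$ is impossible for regression, so it cannot follow from a general method for combining square loss predictors.

### 2.3 An untuned algorithm for classification

In this section every nonzero pattern is normalized to unit length. Let $\boldsymbol z_1,\dots,\boldsymbol z_m$ be the vectors $y_t\boldsymbol x_t$ from the mistaken trials so far. For a coefficient vector $\alpha$ put
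$$\boldsymbol w(\alpha)=\sum_i\alpha_i\boldsymbol z_i,\qquad Q(\alpha)=2\sum_i\alpha_i-\|\boldsymbol w(\alpha)\|^2.$$
Expanding $\|\boldsymbol u-\boldsymbol w(\alpha)\|^2\ge0$ gives
$$Q(\alpha)\le\|\boldsymbol u\|^2+2\sum_i\alpha_i\big(1-\langle\boldsymbol u,\boldsymbol z_i\rangle\big).\tag{2}$$
It therefore suffices to maintain, for each $j$, a nonnegative $\alpha$ supported on the last $j$ mistakes with $Q(\alpha)$ almost as large as $j$. Measuring progress by a dual objective follows [15], and choosing a sign by comparing potentials is familiar from balancing games [16].

The new ingredient is a correction step. Hypotheses built from recent mistakes can disturb the potential only when they correlate with the current pattern. The correction uses that same correlation to improve the dual solutions of the older hypotheses.

Let $\tau(a)=1/\ln(a+e)$, and let $\pi_j=\tau(j-1)-2\tau(j)+\tau(j+1)$ for $j\ge1$. Since $\tau''$ is positive and decreasing, so is the sequence $\pi_j$. Telescoping and the inequality $\pi_j\ge\tau''(j+1)$ give
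$$\sum_{j>a}\pi_j=\tau(a)-\tau(a+1),\qquad\sum_{j\ge1}j\pi_j=1,\qquad\pi_j\ge\frac1{(j+4)^2\ln^2(j+4)}.\tag{3}$$

The algorithm keeps one *window* of each age $j=1,\dots,m$. Window $j$ holds a vector $\alpha^j$ supported on the last $j$ mistakes and a counter $a_j\in\{0,\dots,j\}$. Write $\boldsymbol w_j=\boldsymbol w(\alpha^j)$. With $g(r)=e^r-1-r$, define the deficits and the potential by
$$D_j=j-Q(\alpha^j)-\frac{1-\tau(a_j)}{250},\qquad\Psi=\sum_j\pi_j\,g\big((D_j/2)_+\big).$$

> **Initialization:** There are no windows.
>
> **On receiving $\boldsymbol x$:** Set $p_j=\operatorname{clip}\langle\boldsymbol w_j,\boldsymbol x\rangle$ and $\beta^a=\frac15\sum_{i\le a}\pi_ip_i\alpha^i$.
>
> **Tentative states:** For each $y\in\{-1,1\}$, put $\boldsymbol z_{m+1}=y\boldsymbol x$ and treat every window $j$ as follows.
>
> 1. Give $\boldsymbol z_{m+1}$ the coefficient $1-yp_j$.
> 2. Add $\theta\beta^{a_j}$, where $\theta\in\{-1,0,1\}$ maximizes the resulting $Q$.
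> 3. Increase the counter by one if $yp_j\le\frac12$, and otherwise reset it to $0$. Increase the age by one.
>
> Then open a window of age $1$ with coefficient $1$ and counter $1$.
>
> **Prediction:** Predict a label whose tentative state has the larger $\Psi$.
>
> **Update:** After a mistake, adopt the tentative state of the true label. Otherwise change nothing.

**Fig. 1.** Corrected window algorithm

**Lemma 1.** *Step 1 raises $Q$ by at least $(1-yp_j)^2$. At all times every coefficient lies in $[0,\frac52]$, and $\|\boldsymbol w_j\|^2\le5j$.*

*Proof.* Let $s=1-yp_j\in[0,2]$. Step 1 raises $Q$ by
$$2s\big(1-y\langle\boldsymbol w_j,\boldsymbol x\rangle\big)-s^2\|\boldsymbol x\|^2.$$
Either $s=0$ or $1-y\langle\boldsymbol w_j,\boldsymbol x\rangle\ge s$, so this is at least $s^2$.

We bound the coefficients by induction on the updates. In $\beta^a$, the coefficient of the $r$th most recent mistake is zero if $r>a$. In any case its absolute value is at most $\frac12\sum_{i\ge r}\pi_i$. A given mistake has rank $r$ at only one update. By (3), all corrections to its coefficient in a window therefore total at most $\frac12$ in absolute value.

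Hence a coefficient that starts in $[\frac12,2]$ stays in $[0,\frac52]$. A coefficient that starts in $[0,\frac12)$ resets the counter. The counter then remains below the rank of that mistake, so this coefficient is never corrected.

Finally, $Q$ is at least $1$ when a window opens and never decreases. Thus $\|\boldsymbol w_j\|^2\le2\sum_i\alpha^j_i\le5j$. ∎

On a given trial let $E_a=\sum_{i\le a}\pi_ip_i^2$ and $E=\sum_i\pi_ip_i^2$. Note that $E\le1$.

**Lemma 2.** *For each window $j$ there is a label $y^*$ for which Step 2 raises $Q$ by at least $E_{a_j}/5$.*

*Proof.* Let $a=a_j$ and $\boldsymbol v=\boldsymbol w(\beta^a)=\frac15\sum_{i\le a}\pi_ip_i\boldsymbol w_i$. Since $p_i\langle\boldsymbol w_i,\boldsymbol x\rangle\ge p_i^2$, we have $\langle\boldsymbol v,\boldsymbol x\rangle\ge E_a/5$. By Cauchy–Schwarz, Lemma 1 and (3),
$$\|\boldsymbol v\|^2\le\frac{E_a}{25}\sum_i\pi_i\|\boldsymbol w_i\|^2\le\frac{E_a}5.$$
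After Step 1 the hypothesis of the window is $\boldsymbol w_j+(y-p_j)\boldsymbol x$. Adding $\theta\beta^a$ therefore changes $Q$ by
$$2\theta\big(b-y\langle\boldsymbol v,\boldsymbol x\rangle\big)-\theta^2\|\boldsymbol v\|^2,\qquad b=\sum_i\beta^a_i-\langle\boldsymbol w_j-p_j\boldsymbol x,\boldsymbol v\rangle.$$
As $b$ does not depend on $y$, one label satisfies $|b-y\langle\boldsymbol v,\boldsymbol x\rangle|\ge\langle\boldsymbol v,\boldsymbol x\rangle$. For that label the best $\theta$ gains at least $2E_a/5-E_a/5$. ∎

**Lemma 3.** *At all times $\Psi\le10^4$.*

*Proof.* Fix a window $j$, and write $p=p_j$ and $a=a_j$. Let $a'$ be the new counter and $G^y\ge0$ the gain from Step 2. By Lemma 1, the deficit changes by at most
$$2yp-p^2-G^y+\frac{\tau(a')-\tau(a)}{250}.$$
If $|p|\le\frac12$, then $a'=a+1$ for both labels, and (3) gives $\tau(a)-\tau(a')\ge E-E_a$. In all cases $\tau(a')-\tau(a)\le1$. By Lemma 2, half the change in the deficit is thus at most
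$$\xi_y=\begin{cases}yp-\frac{p^2}2-\frac E{500}\,\mathbf 1[y=y^*]&\text{if }|p|\le\frac12,\\[3pt] yp-\frac{p^2}2+\frac1{500}&\text{if }|p|>\frac12.\end{cases}$$

We claim that
$$\operatorname{avg}e^{\xi_y}\le1-\frac E{2000},\qquad g(\xi_y)\le4p^2+E.\tag{4}$$
The function $e^{-p^2/2}\cosh p$ is at most $1$ and decreases in $|p|$. When $|p|\le\frac12$, this gives
$$\operatorname{avg}e^{\xi_y}\le1-\tfrac12e^{-5/8}\big(1-e^{-E/500}\big)\le1-\frac E{2000}.$$
When $|p|>\frac12$, it gives $\operatorname{avg}e^{\xi_y}\le e^{1/500-1/8}\cosh\frac12<0.998$. This proves the first inequality.

For the second, $\xi_y\le1$ implies $g(\xi_y)\le\xi_y^2$. In the two cases we have $|\xi_y|\le\frac54|p|+E/500$ and $|\xi_y|\le2|p|$, respectively. This proves (4).

Let $r=(D_j/2)_+$ and let $D'$ be the new deficit. The function $s\mapsto g(s_+)$ is nondecreasing and at most $g(s)$, so
$$g\big((D'/2)_+\big)\le g(r+\xi_y)=g(r)+(e^r-1)(e^{\xi_y}-1)+g(\xi_y).$$
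Since $e^r-1\ge g(r)\ge0$, (4) yields
$$\operatorname{avg}g\big((D'/2)_+\big)\le\Big(1-\frac E{2000}\Big)g(r)+4p_j^2+E.$$
Multiply by $\pi_j\ge\pi_{j+1}$ and sum over $j$. The new window has nonpositive deficit and contributes nothing. The two tentative potentials therefore have average at most
$$\Big(1-\frac E{2000}\Big)\Psi+5E,$$
which is at most $10^4$ whenever $\Psi\le10^4$. After a mistake the algorithm adopts the smaller of the two. Initially $\Psi=0$, so the lemma follows by induction. ∎

The resulting bound also covers segments that are not separable.

**Theorem 2.** *On any example sequence, let $M$ be the number of mistakes made by the algorithm of Figure 1 in a segment $S$. Then for every $\boldsymbol u\in\mathcal H$, with the patterns normalized,*
$$M\le\|\boldsymbol u\|^2+5\sum_{t\in S}\big(1-y_t\langle\boldsymbol u,\boldsymbol x_t\rangle\big)_++4\ln(M+4)+4\ln\ln(M+4)+20.\tag{5}$$
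*In particular, if $S$ has complexity at most $V$ before normalization, where $V\ge3$, then*
$$M\le V+4\ln V+4\ln\ln V+O(1).$$

*Proof.* Assume $M\ge1$, and consider the window of age $M$ just after the last mistake in $S$. Since $g(s_+)\ge e^s/2-1$, Lemma 3 gives $e^{D_M/2}\le20002/\pi_M$. Hence
$$M-Q(\alpha^M)\le D_M+\frac1{250}\le2\ln\frac1{\pi_M}+20.$$
Now (2), Lemma 1 and (3) give (5).

If $\boldsymbol u$ fits the original patterns on $S$, then $R\boldsymbol u$ fits the normalized ones. Substituting it in (5) first gives $M=O(V)$, and then the last claim. ∎

The bound (5) is below $4V$, the best value of (1), as soon as $V\ge15$.

### 2.4 A tuned algorithm for regression and classification

For regression, (1) cannot be improved at $\|\boldsymbol u\|=\gamma$ without some restriction on the outcomes. Take $\mathcal H=\mathbb R$ and $\boldsymbol x_t=1$, and repeat the outcome $-\gamma-\epsilon$. An algorithm with bounded loss must eventually predict at most $-\gamma+\delta$. The outcome $\gamma+\epsilon$ on that trial costs it at least $(2\gamma-\delta)^2$.

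We therefore assume that $J_t$ meets $[-B,B]$ on the segment of interest, with $B$ known. For regression this means $|y_t|\le B+\epsilon$. For classification it holds with $B=1$.

The base learner is the projection algorithm of [10], also known as the passive-aggressive algorithm [4]. It starts at $\boldsymbol 0$ and projects its hypothesis onto $\{\boldsymbol v:\langle\boldsymbol v,\boldsymbol x_t\rangle\in J_t\}$ whenever this set is nonempty. The squared length of the step is $\ell_t(\langle\boldsymbol w_t,\boldsymbol x_t\rangle)/\|\boldsymbol x_t\|^2$, and the squared distance to any feasible $\boldsymbol u$ falls by at least that much. So a copy started inside a segment of complexity at most $V$ satisfies
$$\sum_t\ell_t\big(\langle\boldsymbol w_t,\boldsymbol x_t\rangle\big)\le V\tag{6}$$
over the rest of that segment.

Figure 2 combines copies using known tools: aggregation [17, 8], weight sharing [11], and restarts timed by the loss [19]. Its interest lies in the matching lower bound of Section 2.5. We state it for $B=1$; the general case follows by dividing outcomes and $\epsilon$ by $B$.

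> **Parameters:** An integer $N\ge2$ and a number $h>0$. Trials on which $J_t$ misses $[-1,1]$ cause no update and are not counted.
>
> **Epochs:** An epoch ends once its sum of losses $\ell_t(\hat y_t)$ reaches $h$. At the start of each epoch, multiply all weights by $1-1/N$ and start a copy with weight $1/N$. In the version *with deletion*, remove a copy when it has completed $N$ epochs.
>
> **Prediction:** Let $p_i$ be the clipped prediction of copy $i$ and $\omega_i$ its weight. Put $Z_\pm=\sum_i\omega_ie^{\pm p_i-p_i^2/2}$. Predict $\hat y_t=\frac12\ln(Z_+/Z_-)$, or its sign for classification.
>
> **Update:** Update each copy, and multiply $\omega_i$ by $e^{(\ell_t(\hat y_t)-\ell_t(p_i))/2}$.

**Fig. 2.** Staggered projection algorithm

**Lemma 4.** *We have $|\hat y_t|\le1$, and the total weight never exceeds $1$.*

*Proof.* The first claim follows from $|p_i|\le1$. The start of an epoch preserves the second, so it remains to show that an update does not increase $W=\sum_i\omega_i$.

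Let $Y=\pm1$ be random with mean $\hat y=\hat y_t$. Hoeffding's lemma gives
$$\mathbb E\,e^{((Y-\hat y)^2-(Y-p_i)^2)/2}=\mathbb E\,e^{(p_i-\hat y)(Y-\hat y)-(p_i-\hat y)^2/2}\le1.$$
By the choice of $\hat y$, the sum $\sum_i\omega_ie^{((y-\hat y)^2-(y-p_i)^2)/2}$ has the same value for $y=1$ and $y=-1$. That value is therefore at most $W$.

If $\hat y\in J_t$, no weight increases. Otherwise, by symmetry, assume that the left endpoint $a$ of $J_t$ lies in $(\hat y,1]$. The new total weight is at most
$$\sum_i\omega_i\exp\frac{(a-\hat y)^2-(a-p_i)_+^2}2.$$
Each exponent is convex in $a$, so the sum is convex in $a$. It is at most $W$ at $a=\hat y$ and at $a=1$, and hence between them. ∎

**Theorem 3.** *Let $S$ have complexity at most $V$, and suppose that $J_t$ meets $[-B,B]$ on $S$. Let $L$ be the loss of the algorithm of Figure 2 on $S$.*

*(a) Given $\Gamma\ge V$, the version with deletion and a suitable $h$ keeps at most $N$ copies and satisfies*
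$$L\le V+\Gamma/N+B^2(2\ln N+9).$$
*The choice $N=\lceil\Gamma/B^2\rceil+1$ gives $L\le V+2B^2\ln(\Gamma/B^2+2)+10B^2$.*

*(b) For $N\ge4$ and $h=1$, the version without deletion satisfies, for every $V$,*
$$L\le\frac{N-1}{N-3}\,(V+2B^2\ln N)+5B^2.$$

*Proof.* Scale so that $B=1$. A classification mistake has $\ell_t(\hat y_t)\ge1$, so it suffices to bound $\sum_{t\in S}\ell_t(\hat y_t)$. Each term is at most $4$. The trials of $S$ that precede the first start of an epoch in $S$ thus cost less than $h+4$. If there is no such start, we are done.

Otherwise consider the first copy started in $S$, just after any trial of $S$ in which it takes part. Let $L'$ be the sum of $\ell_t(\hat y_t)$ since its start, and let $k$ be the number of later epochs begun. Clipping does not increase $\ell_t$, so (6) and Lemma 4 give
$$N^{-1}(1-1/N)^ke^{(L'-V)/2}\le1.$$
Hence
$$L'\le V+2\ln N+\frac{2k}{N-1}.\tag{7}$$

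For (a) take $h=(\Gamma+2\ln N+3)/N\le\Gamma/N+3$. While the copy lives, $k\le N-1$, so $L'\le V+2\ln N+2<Nh$. It therefore cannot complete $N$ epochs within $S$. Adding $h+4$ proves (a).

For (b), use $k\le L'$ in (7), solve for $L'$, and add $h+4=5$. ∎

### 2.5 Lower bounds for local loss

Let $\boldsymbol e_1,\boldsymbol e_2,\dots$ be orthonormal in $\mathcal H$. The adversary presents unit patterns
$$\boldsymbol x_t=\boldsymbol v_t+\sigma_t\boldsymbol e_t,\qquad\boldsymbol v_t\in\operatorname{span}(\boldsymbol e_1,\dots,\boldsymbol e_{t-1}),\qquad\sigma_t^2=1-\|\boldsymbol v_t\|^2\ge\tfrac12.$$
It always gives the label opposite to the prediction, so every trial is a mistake.

For each starting trial $s$ we build a comparator $\boldsymbol u_s$, initially zero. On trial $t\ge s$, call $q=\langle\boldsymbol u_s,\boldsymbol v_t\rangle$ its *stake*, and add $(y_t-q)\boldsymbol e_t/\sigma_t$ to it. Then $\langle\boldsymbol u_s,\boldsymbol x_t\rangle=y_t$ on all trials played from $s$ onward. The *surplus* of $s$ is the number of these trials minus $\|\boldsymbol u_s\|^2$. If $|q|\le1$, trial $t$ changes the surplus by
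$$1-\frac{(1-y_tq)^2}{\sigma_t^2}\ge2y_tq-q^2-8\|\boldsymbol v_t\|^2.\tag{8}$$

A *block* is a run of trials with $\boldsymbol v_t=\boldsymbol 0$, and it changes no surplus. The mean $\bar{\boldsymbol z}$ of the vectors $y_t\boldsymbol e_t$ in a block of length $b$ has squared norm $1/b$. Moreover, $\langle\boldsymbol u_s,\bar{\boldsymbol z}\rangle$ is $1$ if $s$ is no later than the first trial of the block, and $0$ if $s$ follows the block.

Suppose that a block $A$ separates an early group of starts from a late group, and that a block $C$ follows both groups. Let both blocks have length at least $b\ge10$. For any $q,q'\in[-1,1]$, the choice
$$\boldsymbol v_t=(q-q')\bar{\boldsymbol z}_A+q'\bar{\boldsymbol z}_C$$
gives stake $q$ to the early group and $q'$ to the late group, and $\|\boldsymbol v_t\|^2\le5/b$. The two groups can thus follow separate staking rules. By (8), over $n$ such trials each start gains at least
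$$\sum_{r=1}^n(2y_rq_r-q_r^2)-\frac{40n}b,\tag{9}$$
where $q_r$ are the stakes of its group.

**Lemma 5.** *Let $G:\{-1,1\}^n\to(0,\infty)$. Suppose that changing one coordinate changes $\ln G$ by at most $2\rho$, where $\rho\le1$. Then stakes $q_r\in[-1,1]$ can be chosen from $y_1,\dots,y_{r-1}$ so that, for every $y$,*
$$\sum_{r=1}^n(2y_rq_r-q_r^2)\ge2\Big(1-\frac{\rho^2}6\Big)\ln\frac{G(y)}{\operatorname{avg}G}.$$

*Proof.* Let $G^\pm$ be the averages of $G$ given the past and $y_r=\pm1$. Put $\mu=\frac12\ln(G^+/G^-)$, so that $|\mu|\le\rho$. Revealing $y_r$ multiplies the conditional average of $G$ by $e^{y_r\mu}/\cosh\mu$.

With $\kappa=1-\rho^2/6$ we have $\ln\cosh\mu\ge\mu^2/2-\mu^4/12\ge\kappa\mu^2/2$. The stake $q_r=\kappa\mu$ therefore satisfies
$$2y_rq_r-q_r^2\ge2\kappa(y_r\mu-\ln\cosh\mu).$$
The right-hand sides telescope to the stated bound. ∎

Competing with $N$ experts under the square loss costs about $2\ln N$ [8]. The next lemma extracts the same amount from $N$ starting times, although their predictions are tied together by the geometry of the patterns.

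Let $T_0$ be a single trial with $\boldsymbol v_t=\boldsymbol 0$, *marked* as a start. Let $T_i$ consist of a copy of $T_{i-1}$, a block of length $10i^8$, and another copy of $T_{i-1}$. For $k$ so large that $2^k\ge10k^8$, a *field of order $k$* consists of an opening block of length $2^k$, a copy of $T_k$, and a closing block of length $2^k$. It has $2^k$ marks, each with surplus zero at the end of the field. Its length is $O(2^k)$, because $\sum_ii^82^{-i}<\infty$.

**Lemma 6.** *At any time after a field of order $k$, the adversary can raise the surplus of some mark by $2k\ln2-O(1)$, using at most $k^7$ trials.*

*Proof.* We use stages $i=k,\dots,1$. At stage $i$ the surviving marks are those of one copy of $T_i$. Its two halves form the early and late groups, with its middle block as $A$ and the closing block as $C$.

Play $n=i^6$ trials, and let $Y$ be the sum of their labels. With $\rho=1/i$, the groups follow Lemma 5 for $G=\min(1,e^{\rho Y})$ and $G=\min(1,e^{-\rho Y})$, respectively. Under uniform signs each value of $Y$ has probability at most $n^{-1/2}$. For both groups, then,
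$$\operatorname{avg}G\le\frac12+n^{-1/2}\sum_{l\ge0}e^{-\rho l}\le\frac12+\frac2{i^2}.$$
One group finishes with $G=1$, and that group survives. By (9) with $b=10i^8$, each of its marks gains $2\ln2-O(i^{-2})$. Summing over the stages proves the lemma. ∎

**Theorem 4.** *For every classifier and every $\Gamma\ge1$, some sequence has a segment of complexity at most $\Gamma$ with at least $\Gamma+2\ln\Gamma-O(1)$ mistakes. For regression with $|y_t|\le B+\epsilon$ and $\Gamma\ge B^2$, the corresponding loss is at least $\Gamma+2B^2\ln(\Gamma/B^2)-O(B^2)$.*

*Proof.* We may assume that $\Gamma$ is large. Play a field of order $k=\log_2\Gamma-O(1)$ and apply Lemma 6, with the constant chosen so that at most $\Gamma$ trials are used. The surviving mark $s$ has surplus at least $2\ln\Gamma-O(1)>0$, so $\|\boldsymbol u_s\|^2\le\Gamma$. Append a block until $\Gamma-1<\|\boldsymbol u_s\|^2\le\Gamma$. The number of mistakes from $s$ onward is $\|\boldsymbol u_s\|^2$ plus the surplus.

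For regression, apply this construction with $\Gamma/B^2$ to the sign of the prediction, and multiply each label by $B+\epsilon$. Each trial then costs at least $B^2$, and $B\boldsymbol u_s$ fits the segment. ∎

Theorems 3(a) and 4 determine the tuned minimax loss up to $O(B^2)$. Without tuning, the logarithmic term doubles.

**Theorem 5.** *If a classifier has a local bound $F$ with $\liminf_{V\to\infty}F(V)/V\le1$, then for all large $V$,*
$$F(V)\ge V+4\ln V-12\ln\ln V-O(1).$$

*Proof.* Take $k=\log_2V-O(1)$ so that a field of order $k$, together with $k^2+k^7$ further trials, has length at most $V$. Put $b=2^k$ and $n=k^2$, and define $\rho>0$ by $n\rho^2=2\ln(b/n^3)$. Then $\rho^2=O(1/k)$ and $n\rho^4=O(1)$.

Let $P$ be the probability that a sum $Y$ of $n$ uniform signs is at least $\rho n$. Choose an attainable value $\rho'n$ of $Y$ with $\rho\le\rho'\le\rho+2/n$. The standard entropy bound for a binomial coefficient gives
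$$P\ge\frac1{n+1}\exp\Big(-\frac{n\rho'^2}2-O(n\rho'^4)\Big)=\Omega(n^2/b).$$

The adversary repeats the following cycle. It plays a new field, followed by $n$ trials whose labels have sum $Y$. In these $n$ trials the early group is the single start $s=1$, and the late group consists of the marks of the new field. The blocks $A$ and $C$ are the opening and closing blocks. The late group always stakes $\rho$. The early group follows Lemma 5, with parameter $1$, for
$$G=1-\tfrac12\,\mathbf 1[Y\ge\rho n].$$

If $Y<\rho n$, then by (9) the surplus of $s=1$ grows by at least
$$\frac53\ln\frac1{1-P/2}-\frac{40n}b\ge\frac56P-\frac{40n}b\ge\frac1b,$$
provided $V$ is large. Suppose that this happened in every cycle, and let $\Lambda$ be the length of a cycle. Then $F(c(\Lambda-1/b))\ge c\Lambda$ for every positive integer $c$. Since $F$ is nondecreasing, this would give $\liminf F(V)/V>1$.

So some cycle has $Y\ge\rho n$. By (9), every mark of its field then has surplus at least
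$$n\rho^2-\frac{40n}b=2\ln b-12\ln k-O(1).$$
Lemma 6 adds $2\ln b-O(1)$ for one of these marks. Append a block as in Theorem 4 to finish the proof. ∎

For regression, the leading factor in Theorem 3(b) cannot be made equal to one.

**Theorem 6.** *Let $\epsilon\ge0$. Any local bound $F$ for regression with $|y_t|\le1+\epsilon$ satisfies $\liminf_{V\to\infty}F(V)/V>1$.*

*Proof.* Choose an integer $n>16F(0)$, put $\delta_r=2^{r-n-2}$ for $1\le r\le n$, and take an integer $b\ge2n/\delta_1$. First present $\boldsymbol e_1,\dots,\boldsymbol e_b$ with outcome $1+\epsilon$. Let $\boldsymbol u$ be their sum and $\bar{\boldsymbol z}$ their mean.

Every later pattern is $\bar{\boldsymbol z}/2+\sigma\boldsymbol e_t$, where $\sigma^2=1-1/(4b)$. Its outcome is either *low*, $-\epsilon$, or *high*, $1+\epsilon$. We extend $\boldsymbol u$ along $\boldsymbol e_t$ so that it predicts $0$ or $1$, respectively. This adds $1/(4\sigma^2)\le\frac14+\frac1b$ to $\|\boldsymbol u\|^2$.

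These trials form cycles. On the $r$th trial of a cycle the adversary acts as follows.

- If $\hat y\le\frac12-\delta_r$, it answers high and ends the cycle. The loss is at least $\frac14+\delta_r$.
- Otherwise it answers low. The loss is at least $(\frac12-\delta_r)^2\ge\max(\frac1{16},\frac14-\delta_r)$.

The zero vector fits any run of low outcomes, so the choice of $n$ forces each cycle to end at some $r\le n$. The loss in that cycle is at least
$$\frac r4+\delta_r-\sum_{i<r}\delta_i=\frac r4+\delta_1.$$
In every cycle, therefore, $\|\boldsymbol u\|^2$ grows by an amount between $\frac14$ and $n$, and the loss exceeds this growth by at least $\delta_1/2$. Applying the nondecreasing bound $F$ to the initial segments proves the theorem. ∎

### 2.6 Incorporating kernels

Both algorithms use only inner products. Theorems 2 and 3 thus hold in the Hilbert space of any reproducing kernel $K$, with $R^2=\max_{t\in S}K(x_t,x_t)$.

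After $m$ mistakes, Figure 1 needs $m+1$ kernel evaluations per trial. It needs $O(m^2)$ further operations if we store each $\alpha^j$ together with its product with the Gram matrix, since the $\beta^a$ are prefix sums.

**Computational issues.** Now consider the additive kernels of [10] on $c$ coordinates. On each side of $p=q$, their one-coordinate kernel is a sum of $d$ products $\psi_l(p)\phi_l(q)$ of functions computable in constant time. With the search trees of [10], Figure 2 with deletion takes $O(Ncd\log t)$ time on trial $t$. For fixed $N$, Theorem 3(a) thus lowers the leading constant of (1) from $4$ to $1+1/N$ while keeping logarithmic time per trial.

To speed up Figure 1 we thin out the windows, as in [9, 7].

**Theorem 7.** *For these kernels there is a classifier with no parameters that has local bound $V+O(1+V/\ln(V+2))$. After $m\ge2$ mistakes it takes $O(cd\log^7m)$ time per trial.*

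*Proof.* Let $2^\nu$ be the largest power of two dividing $i$. Delete the window opened by the $i$th mistake when its age would exceed $(\nu+1)2^\nu$. At most $\nu+1$ windows survive for each $\nu$, so there are $N=O(\log^2m)$ in all. Deletion cannot increase $\Psi$, and Lemmas 1–3 hold unchanged with all sums over windows restricted to the survivors.

Given a segment with $M\ge2$ mistakes, take the least $\nu$ with $(\nu+1)2^\nu\ge M$. Then $2^\nu\le M$ and $2^\nu=O(M/\ln M)$. One of the first $2^\nu$ mistakes of the segment has index divisible by $2^\nu$, and its window survives to the end of the segment. Applying the proof of Theorem 2 to that window gives $M\le V+O(M/\ln M)$, which implies the stated bound.

For the running time, note that an update applies an $N\times N$ matrix to the list of hypotheses and then adds multiples of one kernel function. Their Gram matrix and coefficient sums determine every value of $Q$. These can be updated in $O(N^3)$ time once the hypotheses have been evaluated at the new pattern.

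For each coordinate keep a balanced search tree of the stored points. The node for $p$ holds the $N\times2d$ array of products of its coefficients with the values $\psi_l(p)$. It also holds the sum of these arrays over its subtree, and a pending $N\times N$ matrix that has yet to be applied to its descendants. Arrays are padded with zeros when $N$ grows.

A recombination of the hypotheses is applied at the root only. Whenever a search, insertion or rotation visits a node, we pass its pending matrix to its children, at cost $O(N^3+dN^2)$. The sums on the two sides of a query are collected along one search path, and they give the values of all $N$ hypotheses. A trial visits $O(\log m)$ nodes per coordinate, so it takes $O(c(N^3+dN^2)\log m)=O(cd\log^7m)$ time. ∎

Two questions remain open. One is the gap of order $\ln\ln V$ between Theorems 2 and 5. The other is whether the sharp logarithmic term can be attained in polylogarithmic time per trial.
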